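# Recursively Path-Constrained MDPs: Planning Under Probabilistic Fixed-Point Constraints up to Any Positive Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated Path-Constrained MDPs combine discounted reward with a list of constraints that hold with probability 0 or 1. This paper studies the same planning problem for μ-PCTL, whose probabilistic constraints can be nested and defined recursively by least and greatest fixed points. Exact feasibility is undecidable, and finite-memory policies are insufficient even after thresholds are loosened.

We show that, for finite MDPs, feasibility and the optimal value can nevertheless be determined up to a tolerance $\delta>0$ on thresholds strictly between 0 and 1 and a tolerance $\epsilon>0$ on reward. Thresholds 0 and 1 remain exact. The result covers deterministic, randomized and stochastic-memory policies, and in the last case the algorithm also produces a policy. Feasibility up to tolerance is EXPTIME-complete when $1/\delta$ is written in unary. If recursion ranges over probabilities instead of truth values, the problem is undecidable even with tolerance.

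## Introduction

A planner for a stochastic system usually has two jobs: earning reward and respecting a specification. Sprauel, Kolobov, and Teichteil-Königsbuch (2014) proposed Saturated Path-Constrained (SPC) MDPs to do both. Their specifications are lists of "until" properties that hold with probability 0 or 1. Path-Constrained (PC) MDPs (Teichteil-Königsbuch 2012) allow other probabilities.

In both models, probabilities are measured from the initial state only. Model checking offers much more: a constraint can refer to the guarantees that will be available later, and it can refer to itself. But nesting alone makes planning undecidable (Brázdil et al. 2006).

That result depends on exact probability values, whereas a designer rarely cares about the difference between 0.99 and 0.9899. We therefore ask how much of model checking can be combined with planning once such differences are tolerated.

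With recursion, a search for finite controllers cannot answer this question. Consider states $A$, $B$ and $F$. In $A$ and $B$, the action *try* moves to $A$ or $B$ with equal probability, and *quit* moves to the absorbing state $F$. Require that every stay in $A$ end on *every* path, which is a least-fixed-point property. Require also that $F$ be avoided with probability 0.9.

A policy that quits after $t+4$ failed tries in its $t$-th stay is valid, since it quits with probability at most $1/16$. A finite-memory policy must bound the length of all stays, so it quits almost surely. No tolerance below 0.9 rescues it.

This paper makes the following contributions:

- We give an algorithm for discounted planning under arbitrary μ-PCTL constraints, up to any positive tolerance on unsaturated thresholds and on reward. It needs no assumption on fixed-point alternation, memory or strict feasibility.
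- We prove a matching EXPTIME lower bound for fixed tolerance. We also show that the result fails for the quantitative μ-calculus.

## Background

**Markov Decision Processes.** An MDP $M=\langle S,A,T,R,s_0,\gamma\rangle$ has finitely many states, a finite nonempty action set $A(s)$ in each state, and rational data. Rewards are scaled to $[0,1]$, and $0\le\gamma<1$.

We identify a policy with its *execution tree*, a countable tree-shaped Markov chain with positive edge probabilities. The root carries $s_0$, and every other node carries an action and a state. Each step *respects $T$*: for some distribution $\pi$ on $A(s)$, the children carrying $(a,s')$ have total probability $\pi(a)T(s,a,s')$. The *value* of a node is the expected discounted reward from it, and the value of a policy is that of its root. We consider three classes:

- **SM** (stochastic memory): all execution trees. These are the unfoldings of controllers with countable, randomly updated memory.
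- **HR** (history-dependent randomized): each node has at most one child for each $(a,s')$.
- **HD** (history-dependent deterministic): in addition, each node uses one action.

**Stochastic Model-Checking.** We use μ-PCTL (Castro, Kilmurray, and Piterman 2015) in negation-free form, without step bounds:

$$\varphi::=f\mid Y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid P_{\bowtie p}[X\varphi]\mid P_{\bowtie p}[\varphi\,U\varphi]\mid P_{\bowtie p}[\varphi\,W\varphi]\mid\mu Y.\varphi\mid\nu Y.\varphi .$$

Here $f$ is a state predicate, $p\in[0,1]$ is rational, and $\bowtie$ is $\ge$ or $>$. The operators $X$, $U$ and $W$ are next, until and weak until. Variables denote sets of nodes, and $\mu$ and $\nu$ take least and greatest fixed points. Negations of closed formulas are expressible by duality.

We omit the trivial bounds $\ge0$ and $>1$, and call $\ge1$ and $>0$ *saturated*. The operators $P_{\ge1}[X\cdot]$ and $P_{>0}[X\cdot]$ mean "all children" and "some child", so the logic contains the modal μ-calculus.

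**Standard Tools.** A sequence of priorities satisfies *parity* if the least priority occurring infinitely often is even. We use three classical facts.

- *Lévy's law.* The probability of an event given the first $t$ steps converges almost surely to its indicator.
- *Carathéodory's theorem.* The mean of a bounded random vector in $\mathbb R^k$ is a convex combination of $k+1$ of its values.
- *End components* (de Alfaro 1997). In a finite MDP, under any policy, the state-action pairs used infinitely often almost surely form a closed, strongly connected sub-MDP.

## Recursively Path-Constrained MDPs

**Definition 1 (RPC MDP).** *A Recursively Path-Constrained MDP is an MDP together with a closed μ-PCTL formula $\varphi$. A policy is valid if its root satisfies $\varphi$. For a policy class $K$, let $V_K(\varphi)$ be the supremum of the values of valid policies in $K$, or $-\infty$ if there are none.*

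**Related models.** SPC and PC MDPs with unbounded constraints are the case without nesting or recursion. Unnested probability constraints can be decided by linear programming (Etessami et al. 2008).

Synthesis under nested constraints is decidable when all bounds are saturated (Brázdil, Forejt, and Kučera 2008), or when a finite memory is prescribed (Baumgartner, Thiébaux, and Trevizan 2017). In general, both synthesis (Brázdil et al. 2006) and satisfiability (Chodil and Kučera 2025) are highly undecidable, even without fixed points.

Two recent works obtain algorithms from slack in the constraints. Ohlmann, Hamel-De le Court, and Belardinelli (2025) treat a disjunction-free safety fragment of PCTL under a strict feasibility assumption. Gan and Mandal (2026) approximate *discounted* cost constraints imposed after every history. Both attach promised values to histories, as we do.

For fixed points, Liu et al. (2015) decide satisfiability when probabilities look only one step ahead. Almagor, Kupferman, and Velner (2016) and Berthon, Randour, and Raskin (2017) combine a condition on all paths with an objective measured from the initial state. None of these algorithms allows recursion through an unsaturated until.

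## Example RPC MDP Scenario

A surveillance drone has a base and several landing sites. Call a position *recoverable* if it is the base, or a site from which the drone safely reaches a recoverable position with probability 0.99:

$$\mathit{rec}=\mu Y.\ \mathit{base}\vee\big(\mathit{site}\wedge P_{\ge0.99}[\mathit{safe}\ U\ Y]\big).$$

The drone should maximize coverage while landing only at recoverable positions.

The fixed point must be the least one, since otherwise each site would justify itself. Each landing therefore has a rank and may rely only on landings of smaller rank. Guarantees issued at different times have different target sets, and arbitrarily many can be outstanding at once. One monitor variable per constraint, as in SPC MDPs, cannot track them.

## Solutions of RPC MDPs

**Definition 2 (Tolerance).** *The formula $\varphi^\delta$ is obtained by replacing every bound $\bowtie p$ with $0<p<1$ by $\ge p-\delta$. Saturated bounds are unchanged.*

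**Theorem 1 (Solving RPC MDPs).** *Let $K\in\{\mathrm{HD},\mathrm{HR},\mathrm{SM}\}$. Given an RPC MDP and rationals $\delta,\epsilon\in(0,\frac12)$, one can compute $v^*\in\mathbb Q\cup\{-\infty\}$ with*

$$V_K(\varphi)-\epsilon\ \le\ v^*\ \le\ V_K(\varphi^\delta)$$

*in time $2^{\mathrm{poly}(\text{input size},\,1/\delta)}$.*

*For $K=\mathrm{SM}$, the time is $\big(|M|/(\epsilon(1-\gamma))\big)^{\mathrm{poly}(|\varphi|,1/\delta)}$. In that case a finite $v^*$ comes with a program generating a policy that satisfies $\varphi^\delta$ and has value at least $v^*$.*

Thus $v^*=-\infty$ proves that $\varphi$ is infeasible, and any other answer proves that $\varphi^\delta$ is feasible. If all bounds are saturated, feasibility is decided exactly.

**Corollary 1.** *(a) Satisfiability of $\varphi$ over countable Markov chains can be distinguished from unsatisfiability of $\varphi^\delta$ in time $2^{\mathrm{poly}(|\varphi|,1/\delta)}$.*

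*(b) Suppose that the monotone function $t\mapsto V_K(\varphi^t)$ is continuous at $0$, where negative $t$ raises the thresholds. Then exact feasibility can be decided and $V_K(\varphi)$ can be approximated to any precision.*

*Proof.* For (a), take the MDP whose states are the truth assignments and whose actions jump to each of them. Apply the SM case from every initial state.

For (b), run the algorithm on $\varphi$ and on $\varphi^{-2\delta}$, for small $\delta$ decreasing to 0. The answers $v^+$ and $v^-$ satisfy $v^-\le V_K(\varphi)\le v^++\epsilon$. By continuity, eventually $v^+=-\infty$ or $v^+-v^-\le2\epsilon$. ∎

## An Algorithm for RPC MDPs

The algorithm compiles the problem into a finite *system* and then solves that system. We describe the solver first.

**Definition 3 (System).** *A system has a finite set $\mathcal Z$ of modes, each with a priority in $\{1,\dots,\ell\}$, and $k\ge1$ threads. In mode $z$, thread $i$ has a rational demand $d_i(z)$, and either waits or stops with a rational payoff $r_i(z)\in[0,1]$. For each $z$ and $E\subseteq\mathcal Z$ there is a possibly empty polytope $D(z,E)$ of distributions on $E$, increasing in $E$.*

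*A realization is a countable tree with modes on its nodes and probabilities on its edges, zero allowed, such that:*

- *the step from a node of mode $z$, viewed as a distribution on modes, lies in $D(z,E)$, where $E$ is the set of modes of its children;*
- *every infinite path satisfies parity, including paths through edges of probability zero.*

*Let $x_i(h)$ be the expected payoff at the first stop of thread $i$ at or after node $h$, where waiting forever pays 1. The realization has error $\xi$ if $x_i\ge d_i-\xi$ at all nodes, for all $i$.*

Polytopes are represented as projections of rational polyhedra. Let $\Delta$ bound the size of the numerical data and the time needed to write down any $D(z,E)$.

**Theorem 2 (Solving Systems).** *Given a system and a rational $\xi\in(0,1)$, one can compute $\mathcal Z^*\subseteq\mathcal Z$ such that:*

1. *the root mode of every realization with error 0 is in $\mathcal Z^*$;*
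2. *every mode in $\mathcal Z^*$ is the root of an effectively generated realization with error $\xi$.*

*The time is $C^{O(k\ell)}\mathrm{poly}(\Delta)$, where $C=|\mathcal Z|(2k\ell/\xi)^{O(k)}$.*

### Nested Phases

Rounding $x_i$ at every step would accumulate unbounded error, because payoffs are not discounted. We instead renew a rounded promise only at the end of a *phase*. The phases of younger threads are nested inside those of older ones.

Let $\eta=1/\lceil5/\xi\rceil$ and $\rho=\eta^4/(3k)$. A *configuration* $c$ consists of:

- a mode $z$ and an ordered list of the threads waiting in $z$;
- promises $y_i\ge d_i(z)-2\eta$, with $y_i\in\rho\mathbb Z\cap[-\eta,1]$ for listed threads and $y_i=r_i(z)$ for the others;
- a *level* $e(c)\in\{1,\dots,k+1\}$;
- priorities $\pi_1,\dots,\pi_{k+1}$.

There are at most $C$ configurations. We say that $c'$ *may follow* $c$ under three conditions.

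1. Its list arises by deleting the threads that now stop and appending those that newly wait.
2. The first $e(c')-1$ entries of the old list exist, survive and keep their promises.
3. If $e(c)\le j$, then $\pi_j(c')$ is the priority of the new mode. Otherwise it is the minimum of that priority and $\pi_j(c)$.

A *$j$-phase* runs from a node of level at most $j$ to the next such node. Its *outcome* is the distribution of its final configuration, with $\infty$ standing for a phase that never ends.

**Definition 4 (Schedule).** *A schedule is a realization labeled with configurations, in which the root has level 1 and each child's configuration may follow its parent's. Moreover, whenever a node has configuration $c$ and step distribution $\lambda$, and $i$ is the $j$-th listed thread,*

$$\sum_{c':\,e(c')\le j}\lambda(c')\,\big(y_i(c')-y_i(c)+3\eta\big)\ge0. \tag{P1}$$

*If also $e(c)\le j$, the outcome $o$ of the $j$-phase starting there satisfies*

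$$o(\infty)+\sum_{c'}o(c')\,y_i(c')>y_i(c). \tag{P2}$$

**Lemma 1.** *Every schedule has error $5\eta$.*

*Proof.* A thread in position $j$ keeps its position and promise throughout a $j$-phase. If it still waits at the end, its new position is at least the new level, so (P2) applies again.

Start at a node whose level is at most the position of thread $i$. Record the promises of $i$ at successive phase ends. Freeze the sequence when $i$ stops, and set it to 1 if a phase never ends. By (P2) this is a bounded submartingale. Its limit is at most the payoff, so $x_i\ge y_i$ at such nodes.

At any other node where $i$ waits, sum (P1) over the remainder of the phase. The expected final promise, given that the phase ends, is at least $y_i-3\eta$. An endless phase pays 1. Hence $x_i\ge y_i-3\eta\ge d_i-5\eta$. Where $i$ stops, $x_i=y_i$. ∎

**Lemma 2.** *If a realization has error 0, there is a schedule with the same root mode.*

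*Proof.* We split nodes according to extra coin flips. This preserves the values $x_i$, the modes of each node's children, and parity.

Maintain the list as prescribed. Each listed thread has an *anchor* $a_i$, reset to $x_i$ at every node whose level is at most the thread's position. On a step, thread $i$ is *forced to fire* if it stops at the child or if the child has $|x_i-a_i|>\eta$. Let $q$ be the probability of this event. Independently, $i$ *fires voluntarily* with probability $\min(1,q/\eta)$.

The child's level is the least position that fires, or the length of the old list plus one if none fires. Thus $|x_i-a_i|\le\eta$ always holds for listed threads.

*Counting phases.* Until $i$ stops, $x_i$ is a martingale in $[0,1]$. The expected sum of its squared increments between resets is therefore at most $1/4$. Every forced firing, apart from the first and the stop, completes an increment exceeding $\eta$ in absolute value. From any node, the expected number of forced firings is thus at most $2+1/(4\eta^2)\le\eta^{-2}$. The expected number of voluntary firings is at most $1/\eta$ times this.

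Let $N_i$ be the expected number of future phase ends for $i$, up to and including its stop. Put $N_i=0$ where it stops. Each phase end is caused by $i$ or by a thread that has been ahead of it in the list all along. Hence $N_i\le2k/\eta^3$.

*Promises.* At each reset, let $y_i$ be the largest multiple of $\rho$ strictly below $x_i-\rho N_i$. Then $a_i-\eta\le y_i<a_i$, so $y_i\ge d_i-2\eta$ throughout the phase. Using primes for quantities at the end of a phase,

$$o(\infty)+\mathbb E[y_i';\text{ends}]\ \ge\ o(\infty)+\mathbb E[x_i'-\rho(1+N_i');\text{ends}]\ =\ x_i-\rho N_i\ >\ y_i .$$

This is (P2).

For (P1), each summand $y_i'-y_i+3\eta$ is at least $x_i'-a_i+2\eta$. If $q\ge\eta$, thread $i$ always fires, and the sum is at least $x_i-a_i+2\eta>0$.

If $q<\eta$, its forced firings contribute at least $-q(1-2\eta)$. Every other summand is at least $\eta$, and these summands have total weight at least $(q/\eta)(1-q)$. They contribute at least $q(1-q)\ge q(1-2\eta)$. ∎

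### Deciding Whether a Schedule Exists

For $1\le j\le k+1$ and $e(c)\le j$, a *$j$-fragment from $c$* is a tree of configurations with root $c$ whose leaves are exactly its non-root nodes of level at most $j$. We require that:

- all non-leaf nodes meet the one-step requirements of a schedule, including (P1);
- (P2) holds at non-leaf nodes for all positions $j,\dots,k$;
- every infinite path satisfies parity.

For a set $E$ of configurations of level at most $j$, let $P_j(c,E)$ be the closure of the set of outcomes of $j$-fragments from $c$ with all leaves in $E$. We show by downward induction that these sets are computable polytopes.

A $(k+1)$-fragment is one step. Let $E_c$ be the members of $E$ that may follow $c$, and let $z$ be the mode of $c$. Then $P_{k+1}(c,E)$ consists of the distributions on $E_c$ that satisfy (P1) and project into $D(z,\text{modes of }E_c)$. This uses the monotonicity of $D$ and the availability of zero-probability edges.

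Now fix $j\le k$ and $E$. Call configurations of level $j+1$ *inner*, and call $(j+1)$-fragments *rounds*.

**The fallback game.** At an inner configuration $b$, Eve chooses a set $E'$ of inner configurations with $P_{j+1}(b,E\cup E')\ne\emptyset$. Adam then chooses a member of $E'$. A player who cannot move loses. Eve wins an infinite play if its priorities $\pi_{j+1}$ satisfy parity. Let $\mathrm{Win}$ be her winning region.

Along infinitely many rounds, parity of $\pi_{j+1}$ is equivalent to parity of the modes. So from any $b\in\mathrm{Win}$ we can glue rounds into a tree with all leaves in $E$ and all infinite paths satisfying parity. We call this *falling back*.

Conversely, every inner node of a $j$-fragment with leaves in $E$ has its configuration in $\mathrm{Win}$, because its subtree supplies a winning strategy.

**Parking.** Write $Q(b)=P_{j+1}(b,E\cup\mathrm{Win})$. A nonempty set $B\subseteq\mathrm{Win}$ is *good* if its least $\pi_{j+1}$ is even and some choice of $\lambda_b\in Q(b)$, for $b\in B$, forms an irreducible Markov chain on $B$. Let $\mathrm{Park}$ be the union of the good sets.

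**Flows.** Take $\lambda_0\in Q(c)$. For each $b\in\mathrm{Win}$, take $f_b$ in the cone generated by $Q(b)$ and a number $g_b\ge0$. Write $|f_b|$ for total mass and $t=\lambda_0+\sum_bf_b$. Consider

$$t(b)=|f_b|+g_b\ \ (b\in\mathrm{Win}),\qquad o(c')=t(c')\ \ (c'\in E),\qquad o(\infty)=t(\infty)+\sum_bg_b. \tag{F}$$

Let $\mathrm{Flow}$ be the polytope of all $o$ for which (F) has a solution with $g=0$ outside $\mathrm{Park}$. These equations follow Etessami et al. (2008). The growing stages in the next proof follow Almagor, Kupferman, and Velner (2016) and Berthon, Randour, and Raskin (2017).

**Lemma 3.** *If $c$ has no $j$-th listed thread, then $P_j(c,E)=\mathrm{Flow}$. Otherwise, if no point of $\mathrm{Flow}$ satisfies (P2), then $P_j(c,E)$ is empty. In the remaining case it consists of the points of $\mathrm{Flow}$ that satisfy (P2) with $\ge$ in place of $>$.*

*Proof.* In a $j$-fragment, (P2) for position $j$ applies only at the root. Let $O$ be the set of outcomes obtained when that one condition is dropped. Since (P2) is a strict linear inequality and $\mathrm{Flow}$ is convex, it suffices to prove $\overline O=\mathrm{Flow}$.

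*$O\subseteq\mathrm{Flow}$.* Cut a fragment into rounds. A round starting at $b$ has its outcome in $Q(b)$. Let $\lambda_0$ be the outcome of the first round. Let $f_b^N$ be the probability-weighted sum of the outcomes of those rounds $2,\dots,N$ that start at $b$. Let $g_b^N$ be the probability that round $N+1$ starts at $b$.

These solve (F) for a vector $o^N$ that tends to the fragment's outcome. The pairs $(o,g)$ solving (F) form the projection of a polyhedron, which is closed. Passing to a convergent subsequence, it remains to show that $g_b^N\to0$ for $b\notin\mathrm{Park}$.

Express each round's outcome as a mixture of vertices of $Q(b)$. The round starts then form a play of a finite MDP whose actions are these vertices. On almost every infinite play, the configurations seen infinitely often form an end component. Its least priority is even, since all paths satisfy parity. Averaging its actions shows that it is good. Hence configurations outside $\mathrm{Park}$ almost surely occur finitely often, as required.

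*$\mathrm{Flow}\subseteq\overline O$.* A solution of (F) defines an ideal process. It begins with $\lambda_0$. On arrival at $b$ it parks with probability $g_b/t(b)$, and otherwise plays $f_b/|f_b|$.

Its expected arrival counts are the least nonnegative solution of its balance equations. The vector $t$ also solves them, so the counts are at most $t$, and the process ends almost surely. Counting parking as $\infty$, its outcome is coordinatewise at most $o$. Both vectors have mass 1, so they are equal.

Fix $\omega>0$. Imitate this process for $N$ rounds, using actual rounds with leaves in $E\cup\mathrm{Win}$ whose outcomes are within $\omega/N$ of the ideal ones in total variation. Implement the parking decision by splitting leaves. If the process has neither ended nor parked after $N$ rounds, fall back.

After parking in a good set $B$, proceed in stages $s=1,2,\dots$. Choose $N_s$ so that the chain $(\lambda_b)$, from any start, misses the least priority of $B$ for $N_s$ steps with probability at most $\omega2^{-s}$. Stage $s$ consists of $N_s$ rounds, each with leaves in $E\cup\mathrm{Win}$ and within $\omega2^{-s}/N_s$ of the relevant $\lambda_b$. Fall back if a stage misses that priority, or if a round ends at an inner configuration outside $B$. With probability at least $1-2\omega$, the stages continue forever.

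Every infinite path stays in one round, eventually falls back, or completes all stages. In each case it satisfies parity. For large $N$, the outcome is within $4\omega$ of $o$. ∎

*Proof of Theorem 2.* Play the fallback game with $j=0$ and $E=\emptyset$. Its winning configurations are exactly the roots of schedules. Let $\mathcal Z^*$ be their modes. Lemmas 1 and 2 give the two required properties.

The constructions in Lemma 3 are effective. They use rational points of polytopes, winning strategies in finite games, and waiting times in finite Markov chains. To meet (P2), approximate a point that satisfies it strictly.

For the running time, $\mathrm{Win}$ is given by the usual nested fixed point for parity games (Emerson and Jutla 1991). Evaluating it takes $C^{O(\ell)}$ emptiness tests for polytopes $P_{j+1}$.

To find $\mathrm{Park}$, take each even priority, delete the configurations of smaller priority, and keep the maximal end components containing it. This takes polynomially many linear programs.

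Finally, (F) uses at most $C+1$ descriptions from the next level, with cones obtained by homogenization. The recursion has depth $k+1$, which gives the stated bound. ∎

### Compiling Away Fixed Points

We first remove saturated untils. For every $q\in(0,1)$,

$$\begin{aligned}
P_{>0}[\alpha U\beta]&\equiv\mu Y.\,\beta\vee(\alpha\wedge P_{>0}[XY]),\\
P_{\ge1}[\alpha W\beta]&\equiv\nu Y.\,\beta\vee(\alpha\wedge P_{\ge1}[XY]),\\
P_{\ge1}[\alpha U\beta]&\equiv\nu Y.\,\beta\vee(P_{\ge q}[\alpha U\beta]\wedge P_{\ge1}[XY]),\\
P_{>0}[\alpha W\beta]&\equiv\mu Y.\,P_{\ge q}[\alpha W\beta]\vee(\alpha\wedge P_{>0}[XY]).
\end{aligned}$$

The first two are immediate. The last two follow from Lévy's law: conditional probabilities that stay at least $q$ tend to 1, and an event of positive probability has conditional probability at least $q$ somewhere. We take $q=\frac12$, so lowering $q$ by $\delta$ changes nothing.

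Next, replace each unsaturated $P_{\bowtie p}[\alpha U\beta]$ by $\beta\vee(\alpha\wedge P_{\bowtie p}[X(\alpha U\beta)])$, and likewise for $W$. The new formula is equivalent to $\varphi$, and its relaxation implies $\varphi^\delta$. We call it $\varphi$ from now on. It has $n=O(|\varphi|)$ distinct subformulas.

Every probabilistic subformula now has the form $\chi=P_{\bowtie p}[X\psi]$, where $\psi$ is $\beta$, $\alpha U\beta$ or $\alpha W\beta$. Only the first kind can be saturated.

**The evaluation game.** Positions pair a node with a subformula. Eve chooses at disjunctions and Adam at conjunctions. Fixed points and variables move to the body of the fixed point, and Eve wins at a predicate exactly when it holds. At $\chi$, Eve offers a set of nodes for each argument of $\psi$, such that the bound holds when the arguments are read as these sets. Adam chooses an argument and a node in its set. A player who cannot move loses.

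Variables have priorities below an even number $m=O(n)$. These are odd for $\mu$, even for $\nu$, and smaller for outer binders. All other positions have priority $m$.

Order $m$-tuples of ordinals lexicographically. Write $\sigma\preceq_j\tau$ if the length-$j$ prefix of $\sigma$ is at most that of $\tau$, strictly so when $j$ is odd. Then

$$\sigma\preceq_i\tau\preceq_j\upsilon\quad\Longrightarrow\quad\sigma\preceq_{\min(i,j)}\upsilon. \tag{S}$$

We use two classical facts (Streett and Emerson 1989; Emerson and Jutla 1991). They apply here by treating Eve's offers as extra nodes of a Kripke structure.

- Eve wins from the root and $\varphi$ exactly when the tree satisfies $\varphi$.
- Her winning positions have *signatures*, which are $m$-tuples of ordinals. She has a positional winning strategy under which each move from a position of priority $j$ and signature $\tau$ reaches a signature $\sigma\preceq_j\tau$.

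**Certificates.** Let $\kappa=1/\lceil18/\delta\rceil$. Give each $\chi$ three *tiers* of *slots*, with $2+2mn(3+1/\kappa)$ slots per tier. A *label* of a node specifies:

- A set $L$ of subformulas. Its predicates hold at the node. It contains both conjuncts of each of its conjunctions, a designated disjunct of each of its disjunctions, and the body of each of its fixed points and variables.
- A tier-1 *entry slot* for each $\chi$.
- For each slot, a demand in $\{0,\kappa,\dots,1\}$ and an instruction. The instructions are *lose*, *win* (requiring $\beta\in L$), *wait* (requiring $\alpha\in L$), and *hand over* to a higher-tier slot of the same $\chi$. If $\psi=\beta$, only lose and win are allowed.

Slots are threads. Losing pays 0, winning pays 1, and handing over pays the receiving slot's current demand.

A *trace* follows obligations along a path. Within a node, it moves from a formula in $L$ to a conjunct, the designated disjunct or the body. It also moves from a winning slot to $\beta$, from a waiting slot to $\alpha$, and along handovers. It passes to the next node from $\chi\in L$ to its entry slot there, or from a waiting slot to the same slot.

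Slots of $U$-formulas have priority $m+1$, and other slots have priority $m$. An infinite trace is *bad* if it violates parity.

**Definition 5 (Certificate).** *A labeled execution tree is a certificate with error $\xi$ if:*

1. *$\varphi\in L$ at the root, and no path carries a bad trace;*
2. *$x_i\ge d_i-\xi$ for every slot at every node;*
3. *whenever $\chi\in L$, its entry slot wins at every child if the bound is $\ge1$, and at some child if the bound is $>0$. For an unsaturated bound $\bowtie p$, the expected demand of the entry slot at the next node is at least $p-6\kappa-\xi$.*

**Lemma 4.** *A certificate with error $3\kappa$ satisfies $\varphi^\delta$.*

*Proof.* Put $\xi=3\kappa$ and let Eve follow the labels. At $\chi$, she follows the entry slots through the tree, including handovers. She offers the nodes where they wait for $\alpha$, and the nodes where they win for $\beta$.

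By downward induction on tiers, a slot followed in this way wins or waits forever with probability at least its demand minus $3\xi$. A $U$-slot never waits forever, because that would be a bad trace. An unsaturated $\chi$ is therefore met with probability at least $p-6\kappa-4\xi\ge p-\delta$. Saturated bounds hold by condition 3.

Her offers are thus legal. Every infinite play is a trace with its slots deleted, so she wins. ∎

The converse must fit arbitrarily many outstanding guarantees into a fixed number of slots. Rounding their signatures down repeatedly would accumulate losses, and rounding them up indefinitely would allow circular justifications. We round up within an epoch and down at its end. The epochs resemble the breakpoints of Miyano and Hayashi (1984).

**Theorem 3 (Boundedly Many Slots Suffice).** *Every execution tree satisfying $\varphi$ can be labeled as a certificate with error 0.*

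*Proof.* Let $L(h)$ contain the formulas from which Eve wins at $h$, and designate disjuncts by her strategy.

For an initial segment $I$ of the signatures, let $\psi[I]$ be the path event obtained by counting an argument as true only where it lies in $L$ with signature in $I$. This event increases with $I$. We identify a signature $\sigma$ with the segment $\{\tau:\tau\le\sigma\}$. If $\chi\in L(h)$ has signature $\sigma$, then $X\psi[\sigma]$ meets the bound of $\chi$ at $h$.

A slot is *in use* at a node if it waited at the parent, is the entry slot of a formula in the parent's $L$, or receives a handover. Unused slots lose. A slot in use has a *range* $I$. Unless stated otherwise, it wins if $\beta\in L$ has signature in $I$. Failing that, it waits if $\alpha\in L$ has signature in $I$, and otherwise it loses.

If $\psi=\beta$, give the entry slot the parent's signature of $\chi$ as its range. Condition 3 will then hold for $\chi$.

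For the other formulas, divide paths into epochs at nodes called *cuts*. The root is cut number 0. At a cut $h$ with number $t$, perform the following steps. The first two apply, for each $\chi$, to the slots that waited at the parent.

1. The *record* of a tier-1 slot is the largest signature assigned to it in the past epoch. Group these slots by $\lfloor\Pr_h(\psi[\text{record}])/\kappa\rfloor$. Each group hands over to one fresh tier-2 slot, whose range is the least record in the group.

2. Inherited slots of tiers 2 and 3 lose if $\psi$ is a $U$-formula. For a $W$-formula, they lose if $\Pr_h(\psi[\text{range}])<1-\kappa2^{-t}$. The survivors continue in one tier-3 slot, whose range becomes the least of their ranges. Use the inherited tier-3 slot if it survives, and a fresh one otherwise.

3. Let $\tau$ run over the signatures of the parent's formulas and the ranges produced in steps 1 and 2. Let $\mathcal I$ consist of the segments $\{\sigma:\sigma\preceq_j\tau\}$ for $j\le m$, together with the segment of all signatures. For each $\chi$, reserve a fresh tier-1 slot for each range in $\mathcal I$. At every node from $h$ until just before the next cut, if $\chi$ has signature $\sigma$ at the parent, *assign* $\sigma$ to the slot with the smallest range containing it. This is the entry slot.

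4. Place the next cuts at a fixed positive distance below $h$. Choose it so large that, for each range $\sigma$ produced in steps 1 and 2, the following event has probability at most $\kappa2^{-t-1}$ from $h$: $\psi[\sigma]$ holds, but step 2 makes the slot lose at the next cut.

Step 4 is possible for $U$ because a successful until succeeds in finite time. It is possible for $W$ by Lévy's law. Since $|\mathcal I|\le1+mn(3+1/\kappa)$, there are enough slots for two consecutive epochs.

*Probabilities.* Follow the entry slot of a formula with signature $\sigma$ along a path satisfying $\psi[\sigma]$. It cannot lose before the next cut. If it is still waiting on arrival there, the remaining path satisfies $\psi[\text{record}]$. The probability that it does so but fails the range chosen in step 1 is at most $\kappa$.

At a later cut with number $t$, a path satisfying the current range can be lost in two ways. Step 2 may make the slot lose, or it may lower the range so that the path fails. Each has probability at most $\kappa2^{-t}$. The followed slot therefore never loses with probability at least $p-3\kappa$.

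Define demands from tier 3 downward, by rounding $x_i$ down to a multiple of $\kappa$. Condition 2 holds with error 0. The three roundings cost at most another $3\kappa$, which gives condition 3.

*Traces.* No trace stays in $U$-slots forever, because they end within two cuts. A trace that stays at one node eventually consists of formulas alone and follows Eve's winning strategy, so it is not bad.

Any other infinite trace crosses infinitely many cuts. If it reaches a cut from a formula at the parent, let its *rank* there be that formula's signature. If it arrives through a waiting slot, let its rank be the new range given by step 1 or 2.

Let $\tau$ be its rank at one cut. As the trace proceeds, let $j$ be the least priority passed since that cut, capped at $m$, and put $I_j=\{\sigma:\sigma\preceq_j\tau\}\in\mathcal I$. We claim that the current formula has its signature in $I_j$, or the current slot has its range contained in $I_j$.

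Moves between formulas preserve this by (S). Entering a slot preserves it because the smallest available range is used. Leaving a slot preserves it by the rule for winning and waiting.

A record lies in its slot's range, and steps 1 and 2 only lower records and ranges. So the next rank $\tau'$ satisfies $\tau'\preceq_j\tau$.

Suppose the least priority seen infinitely often were an odd $j<m$. Then the length-$j$ prefixes of the ranks would eventually never increase, and would decrease infinitely often. This is impossible for tuples of ordinals. ∎

**The system $\Sigma$.** A nondeterministic Büchi automaton with $\mathrm{poly}(n/\delta)$ states can guess a bad trace in a sequence of labels. Determinizing and complementing it (Piterman 2007) gives a parity automaton for the absence of bad traces. It has $2^{\mathrm{poly}(n/\delta)}$ states and $\mathrm{poly}(n/\delta)$ priorities.

Let $\zeta=\epsilon(1-\gamma)/4$. A mode of $\Sigma$ consists of a state $s$, the last action, a label, the automaton's state after reading that label, and a reward promise $v\in\zeta\mathbb Z\cap[-\epsilon/2,1/(1-\gamma)]$. Priorities come from the automaton. The threads are the slots, with their demands lowered by $\kappa$ and their payoffs unchanged. A mode is *initial* if $s=s_0$, $\varphi\in L$, and its automaton state results from reading this label alone.

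A successor mode is *compatible* if its transition is possible in $M$, its automaton state is correct, and it wins every entry slot required by a bound $\ge1$. An action is *covered* by $E$ if each of its possible outcomes has a compatible mode in $E$.

The set $D(z,E)$ is empty unless, for each formula in $L$ with bound $>0$, the entry slot wins at some compatible mode in $E$ whose action is covered. Otherwise $D(z,E)$ consists of the distributions on compatible modes in $E$ that:

- respect $T$;
- satisfy the inequalities of condition 3 with error $\kappa$;
- satisfy $v\le\mathbb E[R(s,a)+\gamma v']$.

**Lemma 5.** *(a) A certificate with error $\kappa$ and value $V$ gives a realization of $\Sigma$ with error 0, from an initial mode with $v\ge V-\epsilon/2$. This also holds for certificates obtained by reweighting an execution tree, respecting $T$, with zero weights allowed.*

*(b) A realization of $\Sigma$ with error $\kappa$ from an initial mode gives a policy satisfying $\varphi^\delta$ with value at least $v-\epsilon/2$.*

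*Proof.* (a) At a node of value $V$, round $V-\epsilon/4$ down to a multiple of $\zeta$. Then

$$\mathbb E[R+\gamma v']\ge V-\gamma(\epsilon/4+\zeta)\ge V-\epsilon/4\ge v.$$

The other requirements restate Definition 5.

(b) Iterating the reward inequality shows that the value is at least $v$. Delete incompatible children and children of uncovered actions, all of which have probability zero.

We then use a decaying form of the ω-policies of Sprauel, Kolobov, and Teichteil-Königsbuch (2014). Let $\omega=\min(\kappa,\epsilon(1-\gamma)/2)$. At depth $t$, mix in, with weight $\omega2^{-t-1}$, a step that respects $T$ and gives every remaining child positive probability. From any node, the path distribution changes by at most $\omega$ in total variation.

The result is a certificate with error $3\kappa$ and value at least $v-\epsilon/2$. Apply Lemma 4. ∎

### Compiling Away Random Memory

Theorem 2 splits nodes, so it produces SM policies. We now treat HR and HD.

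A *move* at $z$ is a pair $(B,\lambda)$ with $\lambda\in D(z,B)$, where $B$ consists of compatible modes, at most one for each $(a,s')$. For HD, they must all use the same action. A realization is *pure* if each node uses a move and has exactly one child for each mode in $B$. Lemma 5(b) turns pure realizations into policies of the desired class.

A node is a *split* if no child has probability 1. For $\theta>0$, an edge is *light* if its probability is at most $1-\theta$. A tree is *$(J,\theta)$-spread* if every path segment without light edges leaves at most $J$ splits.

Let $p_{\min}$ be the least positive transition probability of $M$, and let $k$ be the number of slots. Set

$$\theta_0=\min(\kappa/2,p_{\min}),\qquad\theta=\theta_0/(k+3),\qquad J=2k+6.$$

Every HD tree is $(J,\theta)$-spread, since all edges leaving its splits are light.

**Lemma 6.** *An HR certificate with error 0 can be reweighted, respecting $T$ and allowing zero weights, into a $(J,\theta)$-spread certificate with error $\kappa$ and the same value.*

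*Proof.* From the root $h_0$, follow the maximal path whose nodes have probability greater than $1-\theta_0$ from $h_0$. It is unique and uses only actions with a single outcome. Call it a *run*. Every child off the run starts a new run in the same way.

A *leak* is a non-last node of a run together with an action that leaves the run. The leaks have total probability at most $\theta_0$ from the run's start. To each leak attach the conditional expectations, given that leak, of the $k$ payoffs and the discounted reward, all measured from the start.

By Carathéodory's theorem, we can move the leak probability onto at most $k+2$ leaks while preserving its total and the weighted sum of these vectors. This determines new action probabilities along the run, with the last node unchanged. Do this for all runs.

The old values and payoffs at run starts satisfy the run-to-run equations of the new tree. By discounting, values there are unchanged. Payoffs there do not decrease, since waiting forever pays the maximum, 1.

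From any other node, both trees follow the run to its end, or forever, with probability at least $1-\theta_0$. Payoffs therefore fall by at most $2\theta_0\le\kappa$. Every step distribution changes by at most $\theta_0$.

Each run now has at most $k+3$ splits, and each of its exits has probability at most $1-\theta_0$ from its start. A path from the start to an exit thus contains a light edge. A segment without light edges consequently leaves nodes of at most two runs. ∎

Choose an integer $r$, as small as possible, and then $\hat\eta$, so that

$$k\sum_{t\ge r}(1-\theta)^{\lfloor t/(J+1)\rfloor}\le\kappa/2,\qquad\hat\eta=\frac{\kappa}{2(r+3)}.$$

A mode of the refined system $\hat\Sigma$ adds to a mode $z$ of $\Sigma$ a counter in $\{0,\dots,J\}$ and numbers $u_i\in\hat\eta\mathbb Z\cap[0,1]$. We require $u_i\ge d_i(z)-\hat\eta$, and $u_i\le r_i(z)$ if $i$ stops. The new demands are the $u_i$.

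A refined move chooses one refined mode above each member of $B$. It has one of two types.

- *Straight:* one successor has probability 1, the same counter, and $u_i'\ge u_i$ for all waiting threads.
- *Splitting:* $\mathbb E[u_i']\ge u_i-\hat\eta$ for all waiting threads. Every successor whose counter is not one greater has probability at most $1-\theta$.

The polytope for a set $E$ is the convex hull of the refined moves with all successors in $E$.

**Lemma 7.** *(a) A pure $(J,\theta)$-spread realization of $\Sigma$ with error 0 refines to a realization of $\hat\Sigma$ with error 0.*

*(b) A realization of $\hat\Sigma$ with error $\hat\eta$ gives a pure realization of $\Sigma$ with error $\kappa$ and the same underlying root mode.*

*Proof.* (a) Round each $x_i$ down, and count the splits since the last light edge.

(b) Each step of the given realization is the average of the following experiment. Draw a refined move. For each of its modes, draw a child of that mode in proportion to its probability, or arbitrarily if the mode has probability zero.

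Repeat the experiment along straight moves, up to and including the first splitting move, or forever. Call the result a *block*. Its *exits* are the positive-probability children of that splitting move. Children of probability zero are treated separately, as new roots.

We build the pure tree in generations, choosing one block at each of the finitely many current exits. Let $\tilde x(h)\in[0,1]^k$ be the payoff vector at $h$ if the given realization is followed from the current exits. Random blocks would leave $\tilde x$ unchanged in expectation.

*Claim.* The blocks of one generation can be chosen so that, at each block start $h$, every coordinate of $\tilde x(h)$ changes by at most $k\,w(h)$. Here $w(h)$ is the largest probability of a current exit from $h$.

We use the vertex argument of Bárány and Grinberg (1981). By Carathéodory's theorem, give each exit a finitely supported distribution on blocks with mean change zero. Process the block starts from the bottom up. On reaching $h$, its mean change is zero, since its change is linear in those at the next block starts.

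Consider the distributions at exits below $h$ that stay within their present supports and keep this mean zero. They form a polytope with one equation per exit and $k$ further equations. Move to a vertex, where at most $k$ exits remain random. Below $h$, later steps affect only those exits. After processing the root, fix the remaining choices arbitrarily within their supports. This proves the claim.

Now fix any node $h$, and consider the tree $r$ generations after its block was chosen. Each path from $h$ to a current exit uses at most $r+1$ splitting moves. The inequalities on $u$ give $\tilde x_i(h)\ge u_i(h)-(r+2)\hat\eta$.

The counter forces a light edge among any $J+1$ successive splitting moves. Applying the claim at the exits of $h$'s block, all later generations change $\tilde x_i(h)$ by at most $\kappa/2$ in total.

Waiting forever pays 1, so the final payoff is at least $\limsup\tilde x_i(h)\ge d_i(h)-\kappa$. Every path of the new tree is a path of the given one, so parity is preserved. ∎

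### High-Level Algorithm Description

**Algorithm 1: Solving an RPC MDP**

1. Rewrite $\varphi$ and build $\Sigma$.
2. For SM, apply Theorem 2 to $\Sigma$ with error $\kappa$. For HR or HD, apply it to $\hat\Sigma$ with error $\hat\eta$.
3. If $\mathcal Z^*$ contains no initial mode, return $-\infty$.
4. Otherwise return $v-\epsilon/2$, where $v$ is the largest reward promise of an initial mode in $\mathcal Z^*$.

*Proof of Theorem 1.* Take a valid policy of value $V$. Theorem 3 makes it a certificate. Apply Lemma 6 for HR, then Lemma 5(a), then Lemma 7(a) for HR or HD. By Theorem 2, $\mathcal Z^*$ contains an initial mode with $v\ge V-\epsilon/2$. Hence $v^*\ge V_K(\varphi)-\epsilon$.

Conversely, suppose that $v^*$ is finite. Theorem 2, Lemma 7(b) where needed, and Lemma 5(b) give a policy in $K$ that satisfies $\varphi^\delta$ and has value at least $v^*$. For SM, these steps are effective.

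The parameters $k$ and $\ell$ are polynomial in $n/\delta$, and

$$|\mathcal Z|\le2^{\mathrm{poly}(n/\delta)}\,\mathrm{poly}\big(|M|/(\epsilon(1-\gamma))\big).$$

This gives the bound for SM.

For HR and HD, $1/\hat\eta$, the number of refined modes, and the number of successor sets of refined moves are all exponential in a polynomial of the input size and $1/\delta$. The convex hull of finitely many polytopes has a projected description of size polynomial in their total size. Theorem 2 therefore gives the stated bound again. ∎

## Lower Bounds

**Theorem 4 (Hardness).** *For each of the three policy classes and every fixed $\delta$, distinguishing feasibility of $\varphi$ from infeasibility of $\varphi^\delta$ is EXPTIME-hard.*

*Proof.* We use the standard encoding of alternating polynomial space (Chandra, Kozen, and Stockmeyer 1981). Take an always-halting machine with strictly alternating binary choices. Its configurations have length $N$ and begin with a fixed marker, and halting configurations repeat.

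The MDP writes configurations symbol by symbol. The first configuration and all markers are prescribed, and the policy chooses the other symbols. At each later marker, a bit is chosen and stored in the state, alternately by the policy and by a fair coin. It selects the transition that produces this configuration.

Write $AX$ for $P_{\ge1}[X\cdot]$, and $\mathrm{next}_t$ for the machine's local update under bit $t$. Require at every node that no rejecting state is written and that, for all symbols $a,b,c$,

$$a\to AX\Big(b\to AX\big(c\to AX^{N-1}\textstyle\bigwedge_t(\mathrm{bit}_t\to\mathrm{next}_t(a,b,c))\big)\Big).$$

In each class, a valid policy exists exactly when the machine accepts. All bounds are saturated, so $\varphi^\delta=\varphi$. ∎

In the *quantitative* μ-calculus, variables denote $[0,1]$-valued functions on nodes. Conjunction is minimum, disjunction is maximum, and $\bigcirc$ is expectation over the next step. The next proof uses conjunction to hide information from the policy, as Berthon et al. (2021) do for tree automata.

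**Theorem 5 (Recursion over Probabilities).** *Fix $\xi\in(0,\frac12)$. No algorithm, given an MDP and a quantitative formula using only least fixed points, distinguishes these two cases:*

- *some HD policy gives the formula a value above $1-\xi$ at the root;*
- *every SM policy gives it a value of at most $\xi$.*

*Proof.* It is undecidable whether a rational probabilistic finite automaton accepts some word with probability above $1-\xi$ or accepts every word with probability at most $\xi$, given that one of these holds (Madani, Hanks, and Condon 2003). Write its transitions as $\tau(q,a,w)$, where $w$ is uniform in $\mathbb Z_N$.

In the MDP, playing a letter $a$ leads to state $(a,w)$ with $w$ uniform. A further action leads to an absorbing state $\mathit{end}$. Take the least solution of

$$Y_q=\bigwedge_{u\in\mathbb Z_N}\bigcirc\Big((\mathit{end}\wedge[q\text{ accepting}])\vee\bigvee_{a,w}\big(\mathrm{at}_{a,w}\wedge Y_{\tau(q,a,u+w)}\big)\Big).$$

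Its component for the initial automaton state can be written with nested least fixed points.

If the policy plays a fixed word and then ends, the choice of $u$ is irrelevant. Backward induction shows that the value is the word's acceptance probability.

For an arbitrary policy, let $G_q(h)$ be the expected acceptance probability, from $q$, of the word played after $h$. Count endless words as 0. Then $G$ solves the equations with the minimum over $u$ replaced by the average. A minimum is at most an average, so the least solution is at most $G$. In the second case, its value at the root is therefore at most $\xi$. ∎

## Conclusion

Discounted planning in finite MDPs can be combined with all of μ-PCTL, provided that unsaturated thresholds and reward carry a positive tolerance. Saturated constraints, including those on all paths, need no tolerance. For fixed tolerance, feasibility is EXPTIME-complete, and saturated constraints alone already attain that hardness. Recursion over probabilities makes the problem undecidable even with tolerance.

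The algorithm has not been implemented, and its exponent is large. For HR and HD it certifies that a policy exists without constructing one. We leave open such a construction, as well as the complexity when $\delta$ is written in binary.
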